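# Cyclic Relational Models with One Shared Mechanism: Generic σ-Faithfulness and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relational σ-separation predicts conditional independence in relational causal models with feedback. Its completeness has been obtained by assuming σ-faithfulness. The usual argument that faithfulness is generic does not apply, because a few shared parameters must serve infinitely many ground graphs. We show that three parameters suffice. Fix any non-affine $C^2$ function $f$ with bounded derivative. Let each variable equal $c+\beta f(\text{average of its parents})$ plus independent Gaussian noise of standard deviation $\tau$, where $|\beta|\sup|f'|<1$. For almost every $(c,\beta,\tau)$, on all finite skeletons at once, the conditional independences are exactly the σ-separations. Hence no criterion based on structure alone improves on relational σ-separation, even for this family. For affine $f$, there are structures on which faithfulness fails at every parameter value. We also show that the dependences can be very weak. If $f''$ is bounded and a connection must cross feedback components $r\ge1$ times, then the conditional mutual information on a fixed ground graph is $O(\tau^{4r})$. This exponent is attained for every $r$.

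**Keywords:** Faithfulness, Cycles, Parameter Sharing, Relational Causal Model

## 1 Introduction

People who interact tend to influence one another. Classmates adjust their effort to that of their friends, and firms set prices in response to their competitors. A common model of such behavior lets each unit respond to the average of its peers (Manski, 1993). The causal graph then has cycles, and every unit follows the same equation, whatever the network looks like.

Ahsan, Arbour and Zheleva (2022) developed a theory of independence for systems of this kind. Their criterion, *relational σ-separation*, requires σ-separation in every ground graph of a relational causal model. Its soundness follows from a known Markov property. For completeness with respect to probabilistic independence, they assume that the model is σ-faithful (their assumption A4 and Theorem 1).

It is not clear that this assumption can be met. On a single acyclic graph, one justifies faithfulness by keeping one open path, with the edges that activate its colliders, and switching off all other edges. A relational model does not allow this. Many edges share a coefficient, and a skeleton may contain paths that cancel at every value of it. Proposition 2 gives such a skeleton. If these cancellations were unavoidable, a criterion that took sharing into account could certify more independences on a given skeleton.

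Consider the example of Ahsan et al., in which the sentiment of users and the engagement of posts affect each other. Condition on the posts that a user reacts to and on the other users who react to them. Is this user's sentiment independent of the remaining posts of those other users? Here $d$-separation says yes and σ-separation says no. With linear responses, $d$-separation is right. The question is whether a shared nonlinear response can make σ-separation right for every query on every skeleton.

In this work we show that any curvature is enough. For every non-affine $C^2$ response with bounded derivative, the contractive peer-effect model with Gaussian noise is σ-faithful on all skeletons, for almost all values of its three parameters (Theorem 1). For instance, for almost every $(\beta,\tau)\in(-1,1)\times(0,\infty)$, the equation
$$X_v=1+\beta\tanh(\text{average of the parents of }v)+\eta_v,\qquad \eta_v\sim N(0,\tau^2),$$
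is σ-faithful on every finite directed graph without self-loops. Each dependence already appears in the conditional covariance of two averages. We then show that the curvature cannot be removed, or moved inside the average (Proposition 2). Finally, we bound the strength of the dependences that $d$-separation misses, which gives a lower bound on the data needed to detect them (Theorem 2).

## 2 Related Work

Maier, Marazopoulou and Jensen (2013) introduced relational $d$-separation and the abstract ground graph. Lee and Honavar (2015) showed that this graph can miss separations, and Ahsan et al. (2022) extended it to cyclic models. Those results compare a lifted graph with the ground graphs. We compare the ground graphs with their distributions, and use no lifted graph. Ejaz and Bareinboim (2026) study identification under shared mechanisms, with acyclic ground graphs.

Faithfulness is generic in linear Gaussian and discrete Bayesian networks (Spirtes, Glymour and Scheines, 1993; Meek, 1995). Boeken, Forré and Mooij (2024) extend this to much larger classes. The classical proof finds one parameter value at which a dependence holds and then appeals to analyticity. We use the same second step. The first step is the difficulty here, because the nodes cannot be tuned separately. Boege, Kubjas, Misra and Solus (2024) showed that linear Gaussian models with tied parameters may contain no faithful distribution. Proposition 2(b) is an instance of their phenomenon for averages. Uhler et al. (2013) study nearly unfaithful acyclic Gaussian models.

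Spirtes (1995) showed that $d$-separation is valid for linear cyclic models, and that a Jacobian determinant can invalidate it in nonlinear ones. He proposed a more cautious criterion and conjectured that it is complete when the equations may be chosen freely. Forré and Mooij (2017) developed it into σ-separation. Discovery algorithms for cyclic models assume σ-faithfulness (Mooij and Claassen, 2020; Ahsan et al., 2023). Ferradini, Gitton and Vilasini (2025) give a different complete criterion for finite-valued models. Dadgostari and Nazemi (2026) show that knowledge of the equations can yield independences beyond σ-separation. To our knowledge, no earlier work gives a shared mechanism that is σ-faithful on all graphs.

Two tools come from elsewhere. Lemma 3 adapts the duplicate-variable method (Ginibre, 1970) and the swapping of two copies of a field (Sheffield, 2005). The use of positivity to exclude cancellation is in the spirit of Fallat et al. (2017), who treat undirected graphs.

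## 3 Preliminaries

### 3.1 Directed Cyclic Graphs and σ-separation

All graphs $G=(V,E)$ are finite and directed, without self-loops. We write $\mathrm{pa}(v)$ for the parents of $v$, $\mathrm{SC}(v)$ for its strongly connected component, and $\mathrm{An}(Z)$ for the ancestors of $Z$, including $Z$. A walk may traverse edges in either direction. A path is a walk without repeated nodes, possibly a single node. A collider is an interior node of a walk into which both adjacent edges of the walk point.

**Definition 1 (σ-separation).** A path is *σ-open* given $Z$ if:

1. its endpoints are outside $Z$;
2. its colliders are in $\mathrm{An}(Z)$;
3. each of its edges $k\to v$ with $k\in Z$ has $v\in\mathrm{SC}(k)$.

It is *$d$-open* if, in addition, none of its edges points out of a node of $Z$. Sets $A$ and $B$ are *σ-separated* (*$d$-separated*) by $Z$ if no path between them is σ-open ($d$-open).

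### 3.2 σ-faithfulness

We use the following result.

**Markov property** (Forré and Mooij, 2017; Bongers et al., 2021, Theorem 6.3). *Let $X_v=g_v(X_{\mathrm{pa}(v)},\eta_v)$ for $v\in V$, with independent noise variables $\eta_v$. Suppose that the equations of each strongly connected component have a unique solution, measurable in its noise and its outside parents. If $Z$ σ-separates $A$ and $B$, then $X_A$ and $X_B$ are independent given $X_Z$.*

The distribution is *σ-faithful* if the converse holds for all $A,B,Z$.

### 3.3 Relational Causal Models and Ground Graphs

A relational model structure $\mathcal M$ consists of a finite schema of entity, relationship and attribute classes, and a set of dependencies. A *skeleton* is a finite instance of the schema. A *relational variable* is a path in the schema followed by an attribute. From a base item $b$, a set $\mathbf X$ of relational variables selects a set $\mathbf X|_b$ of attribute instances. A dependency specifies a relational variable whose instances are parents of an attribute of the base item. Applying all dependencies to a skeleton gives its *ground graph*. Sets $\mathbf X,\mathbf Y$ are *relationally σ-separated* by $\mathbf Z$ if $\mathbf Z|_b$ σ-separates $\mathbf X|_b$ and $\mathbf Y|_b$ for every skeleton and every $b$ (Ahsan et al., 2022).

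Two structures serve as examples.

- $\mathcal M_{\rm media}$ is the cyclic model in Figure 1 of Ahsan et al. When a user reacts to a post, the user's sentiment and the post's engagement are parents of each other. Engagement also affects the preference of the outlet that created the post. Preferences have no children.
- $\mathcal M_{\rm net}$ has entity classes Person and Tie, relationships From and To, and the single dependency $[\text{Person},\text{To},\text{Tie},\text{From},\text{Person}].X\to[\text{Person}].X$. With one tie per edge, every graph is a ground graph of $\mathcal M_{\rm net}$.

## 4 Relational Systems with a Shared Mechanism

We first define the model and a graphical quantity called the feedback order. We then show that this order determines the sign and size of a suitable conditional covariance.

### 4.1 Peer-Effect Models

For each skeleton, up to isomorphism, fix a nonnegative matrix $P$ on its ground graph. We require that $P_{vu}>0$ exactly when $u\to v$, and that each nonzero row sums to one. The *uniform weights* are $P_{vu}=1/|\mathrm{pa}(v)|$. Put $m_v(x)=\sum_uP_{vu}x_u$, which is zero if $v$ has no parents. We consider two assumptions on a function $f:\mathbb R\to\mathbb R$.

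**A1.** *$f$ is $C^2$ and $\lambda=\sup|f'|$ is finite.*

**A2.** *$f$ is not affine.*

Assumption A1 is in force throughout.

**Definition 2 (Peer-effect model).** Let $\Theta=\{(c,\beta,\tau)\in\mathbb R^3:|\beta|\lambda<1,\ \tau>0\}$. The *peer-effect model* with parameter $\theta\in\Theta$ assigns to each ground graph the equations
$$X_v=c+\beta f(m_v(X))+\eta_v,\qquad \eta_v\sim N(0,\tau^2)\text{ independently}.\tag{1}$$
In the *class-specific* version, each attribute class has its own triple in $\Theta$.

Every subsystem of (1) is a contraction in the maximum norm. It therefore has a unique solution, which is Lipschitz in its inputs, and the Markov property applies.

### 4.2 Feedback Order

Fix a ground graph and a set $Z$, and put $H=V\setminus Z$. Write $u\Rightarrow v$ if there is a directed walk from $u$ to $v$, with at least one edge, whose intermediate nodes lie in $H$. For $k\in Z$ and $A\subseteq H$, define the *sources*
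$$\mathrm{src}(k)=\{u\in H:u\Rightarrow k\},\qquad \mathrm{src}(A)=A\cup\{u\in H:u\Rightarrow v\text{ for some }v\in A\}.$$

**Definition 3 (Feedback order).** Join two nodes of $H$ if they lie in a common set $\mathrm{src}(k)$ with $k\in Z$. The resulting connected components are the *islands*. Two distinct islands are *linked* if one meets $\mathrm{src}(k)$ and the other meets $\mathrm{src}(k')$, for some $k,k'\in Z$ with $\mathrm{SC}(k)=\mathrm{SC}(k')$.

The *feedback order* of $A,B\subseteq H$ is the least $r$ for which there are islands $I_0,\dots,I_r$ such that consecutive islands are linked, $I_0$ meets $\mathrm{src}(A)$, and $I_r$ meets $\mathrm{src}(B)$. It is infinite if there is no such chain.

**Lemma 1.** *If $A,B\subseteq H$ are not σ-separated by $Z$, then $r<\infty$. If they are $d$-separated by $Z$, then $r\ge1$.*

*Proof.* Let $\approx$ be the equivalence relation generated by $u\approx k$ for $u\in\mathrm{src}(k)$, and by $k\approx k'$ for nodes of $Z$ in one strongly connected component. Equivalent nodes of $H$ are joined by a chain of linked islands. For the first claim it suffices to find $u\in\mathrm{src}(A)$ and $w\in\mathrm{src}(B)$ with $u\approx w$.

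Take a σ-open path from $A$ to $B$. If it avoids $\mathrm{An}(Z)$, it lies in $H$ and has no collider. It is then directed from one of its nodes toward both ends, and this node serves as $u=w$.

Otherwise, let $u$ and $w$ be its first and last nodes in $\mathrm{An}(Z)$. A node outside $\mathrm{An}(Z)$ is not a collider, and its children are also outside $\mathrm{An}(Z)$. From such a node, a directed subpath outside $\mathrm{An}(Z)$ leads to an endpoint. Hence all nodes between $u$ and $w$ are in $\mathrm{An}(Z)$.

If $u$ has a predecessor on the path, the edge between them points to the predecessor, and the path is directed from $u$ to its first node. Moreover $u\notin Z$, because the predecessor is not in $\mathrm{SC}(u)$. If $u$ has no predecessor, then $u\in A$. In both cases $u\in\mathrm{src}(A)$. Likewise $w\in\mathrm{src}(B)$.

Now take an edge $v\to v'$ of the path between $u$ and $w$. Let $k$ be the first node of $Z$ on a directed path from $v'$ to $Z$, allowing $k=v'$. Then $v'\approx k$. If $v\in H$, then $v\in\mathrm{src}(k)$. If $v\in Z$, then $v'\in\mathrm{SC}(v)$, and we choose the directed path to lead to $v$, so that $k\in\mathrm{SC}(v)$. Either way $v\approx v'$. Thus $u\approx w$.

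For the second claim, suppose $r=0$. Concatenating the directed walks that define the sources gives a walk from $A$ to $B$ whose colliders are in $\mathrm{An}(Z)$ and whose other nodes are in $H$. Take a shortest such walk. If a node $v$ occurs twice, delete the part between the two occurrences. If $v$ becomes a collider, a directed piece of the old walk led from $v$ to a collider, so $v\in\mathrm{An}(Z)$. Otherwise one of the two occurrences was not a collider, so $v\in H$. This contradicts minimality. The walk is therefore a $d$-open path. ∎

### 4.3 The Conditional Law of the Noise

For $z\in\mathbb R^Z$ and $y\in\mathbb R^H$, let $x(z,y)$ solve
$$x_Z=z,\qquad x_v=c+\beta f(m_v(x))+y_v\quad(v\in H).$$
This map is Lipschitz, and it is $C^2$ by the implicit function theorem. We have $X=x(X_Z,\eta_H)$. From now on we regard $m_v$ as a function of $(z,y)$. It depends only on the coordinates $u$ with $u\Rightarrow v$, since their equations form a closed subsystem. For $k,l\in Z$, put
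$$F_k=c+\beta f(m_k),\qquad J_{kl}=\partial F_k/\partial z_l .$$

Write $\partial_u$ for the derivative in $z_u$ or $y_u$, as appropriate. Let $D$ be the matrix with entries $\beta f'(m_v)P_{vu}$ in the rows $v\in H$, and with zero rows for $v\in Z$. Differentiation gives, for $u,w\in V$,
$$\begin{aligned}
\partial_ux_v&=[(I-D)^{-1}]_{vu},\\
\partial_u\partial_wx&=(I-D)^{-1}\big(\mathbf 1_{v\in H}\,\beta f''(m_v)\,\partial_um_v\,\partial_wm_v\big)_{v\in V},\\
\partial_u\partial_wF_k&=\beta f''(m_k)\,\partial_um_k\,\partial_wm_k+\beta f'(m_k)\,\partial_u\partial_wm_k .
\end{aligned}\tag{2}$$

**Lemma 2.** *Given $X_Z=z$, the vector $\eta_H$ has a law $\mu_z$ with density proportional to $\exp(-S(y)/\tau^2+\psi(y))$, where*
$$S=\tfrac12|y|^2+\tfrac12\sum_{k\in Z}(z_k-F_k)^2,\qquad \psi=\log\det(I-J).$$
*The function $S$ is a sum of terms that each depend on at most one island. The function $\psi$ is bounded uniformly in $(z,y)$, and is a sum of terms that each depend only on pairwise linked islands. For $u,w$ in different islands,*
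$$\partial_w\partial_u\psi=-\operatorname{tr}(R\,\partial_wJ\,R\,\partial_uJ),\qquad R=(I-J)^{-1}.\tag{3}$$

*Proof.* The map $z\mapsto x(z,y)$ is 1-Lipschitz in the maximum norm, so $\|J\|_\infty\le|\beta|\lambda<1$. Hence $z\mapsto z-F(z,y)$ is a diffeomorphism whose Jacobian determinant lies between two positive constants. Since $\eta_Z=X_Z-F(X_Z,\eta_H)$, a change of variables gives the density.

Both $F_k$ and row $k$ of $J$ depend on $y$ only through $\mathrm{src}(k)$, which lies in one island. This proves the claim about $S$. Also $J_{kl}=0$ unless $l\Rightarrow k$. So $J$ is block triangular, with a diagonal block $C\cap Z$ for each strongly connected component $C$. The logarithms of the block determinants give the decomposition of $\psi$.

Finally, $\partial_u\psi=-\operatorname{tr}(R\,\partial_uJ)$. No row of $J$ depends on both $y_u$ and $y_w$, so $\partial_uJ$ does not depend on $y_w$. Differentiating $R$ gives (3). No third derivative of $f$ is needed. ∎

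Suppose $r<\infty$. For $0\le j<r$, let the *layer* $L_j$ be the union of the islands at link distance $j$ from those that meet $\mathrm{src}(A)$. Let $L_r$ be the rest of $H$, and write $y_j$ for $y_{L_j}$. Given $z$, the vector $x_A$ depends only on $y_0$, and $x_B$ depends only on $y_r$.

Pairwise linked islands occupy at most two consecutive layers. For $r\ge1$ we can therefore write $\psi=\sum_{j=1}^r\psi_j(y_{j-1},y_j)$. For two points $y,y'$, define
$$\Delta_j=\psi_j(y_{j-1},y_j)+\psi_j(y'_{j-1},y'_j)-\psi_j(y_{j-1},y'_j)-\psi_j(y'_{j-1},y_j).$$
Let $W_j$ be the matrix of derivatives (3) with $u\in L_{j-1}$ and $w\in L_j$. Integrating along the segments from $y'_{j-1}$ to $y_{j-1}$ and from $y'_j$ to $y_j$ gives
$$\Delta_j=(y_{j-1}-y'_{j-1})^{\top}\,\overline W_j\,(y_j-y'_j),\tag{4}$$
where $\overline W_j$ is the average of $W_j$ over the product of the two segments. Let $T_j$ be the map that exchanges $y_i$ with $y'_i$ for all $i\ge j$.

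**Lemma 3.** *Let $y,y'$ be independent with law $\mu_z$. If $\Phi(y,y')$ is integrable and $\Phi\circ T_j=-\Phi$ for $j=1,\dots,r$, then*
$$\mathbb E\,\Phi=\mathbb E\Big[\Phi\prod_{j=1}^r\tanh(\Delta_j/2)\Big].$$
*In particular, for square-integrable $g(y_0)$ and $h(y_r)$,*
$$\operatorname{Cov}_{\mu_z}(g,h)=\tfrac12\,\mathbb E\Big[(g(y_0)-g(y'_0))\,(h(y_r)-h(y'_r))\prod_{j=1}^r\tanh(\Delta_j/2)\Big].\tag{5}$$

*Proof.* Let $\rho$ be the density of $(y,y')$. The map $T_j$ preserves Lebesgue measure, the sum $S(y)+S(y')$, and each $\Delta_i$ with $i\ne j$. It changes the sign of $\Delta_j$, and $\rho\circ T_j=\rho e^{-\Delta_j}$. Thus
$$\rho\,(1-\tanh(\Delta_j/2))=\frac{2\rho}{1+e^{\Delta_j}}$$
is invariant under $T_j$, and its integral against $\Phi$ vanishes. This inserts the factor $\tanh(\Delta_j/2)$. The new integrand is still odd under the other exchanges, so we may insert all the factors in turn. For (5), take $\Phi$ to be the product of the two differences. ∎

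### 4.4 Completeness of Relational σ-separation

In a linear model with positive coefficients, a common cause induces positive correlation and a conditioned common effect induces negative correlation. The two can cancel. With a convex response, conditioning the common effect on a large enough value reverses the second sign. The next proof uses this to give all leading contributions the same sign, with no need to switch off edges.

Write $\Sigma_A=\sum_{v\in A}X_v$. Statements about conditioning at a particular $z$ refer to the law $\mu_z$.

**Proposition 1.** *Suppose that $f'(c)f''(c)\ne0$ and that $A,B\subseteq H$ have feedback order $r<\infty$. There are $\beta$ with $0<|\beta|\lambda<1$, a point $z$, and $\kappa>0$ such that*
$$\operatorname{Cov}(\Sigma_A,\Sigma_B\mid X_Z=z)=(-1)^r(\kappa+o(1))\,\tau^{2r+2}\qquad(\tau\to0).$$

*Proof.* Replacing $(\beta,f)$ by $(-\beta,-f)$ leaves the model unchanged. Replacing $X$ by $-X$ replaces $c$ by $-c$ and $f(t)$ by $-f(-t)$, and preserves covariances. We may therefore assume $f'(c)>0$ and $f''(c)>0$. Choose $\delta>0$ such that both derivatives are positive on $[c-2\delta,c+2\delta]$. Set $z_k=c+\delta$ for every $k\in Z$.

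**Choice of $\beta$.** As $\beta\downarrow0$, the function $S$ converges to $\frac12|y|^2+\frac12|Z|\delta^2$ in $C^2$ on compact sets. Since $S\ge\frac12|y|^2$, its minimizers stay in a fixed ball. For small $\beta$ it is strictly convex on that ball. It then has a unique global minimizer $y^*$, with positive definite Hessian $Q$. Moreover $y^*\to0$ and $z_k-F_k(z,y^*)\to\delta$.

Fix $\beta>0$ so small that, at $(z,y^*)$, every $x_v$ lies in $[c-2\delta,c+2\delta]$ and
$$(z_k-F_k)f''(m_k)>\beta f'(m_k)^2\tag{6}$$
for every $k\in Z$ that has a parent. Since $m_v$ is an average, $f'(m_v)$ and $f''(m_v)$ are positive whenever $v$ has a parent. All derivatives in the next two steps are evaluated at $(z,y^*)$.

**Signs within islands.** The matrix $(I-D)^{-1}=\sum_nD^n$ is nonnegative. By (2), all first and second derivatives of $x$ are nonnegative, and $\partial_um_v>0$ exactly when $u\Rightarrow v$. Consequently
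$$\partial_u\partial_wF_k\ge\beta f''(m_k)\,\partial_um_k\,\partial_wm_k\ge0\qquad(u,w\in V).\tag{7}$$
For distinct $u,w\in H$, this gives
$$\begin{aligned}Q_{uw}&=\sum_k\big(\partial_uF_k\,\partial_wF_k-(z_k-F_k)\,\partial_u\partial_wF_k\big)\\&\le\beta\sum_k\big(\beta f'(m_k)^2-(z_k-F_k)f''(m_k)\big)\,\partial_um_k\,\partial_wm_k .\end{aligned}$$
By (6), $Q_{uw}\le0$, with strict inequality if $u,w$ lie in a common $\mathrm{src}(k)$. By Lemma 2, $Q$ is block diagonal over the islands.

Take $t$ larger than every eigenvalue of $Q$. Then $I-Q/t$ is entrywise nonnegative and irreducible on each island, and
$$\Gamma:=Q^{-1}=t^{-1}\sum_{n\ge0}(I-Q/t)^n .$$
Hence $\Gamma_{uw}>0$ when $u,w$ are in the same island, and $\Gamma_{uw}=0$ otherwise.

**Signs between islands.** We have $J\ge0$, with $J_{kl}>0$ exactly when $l\Rightarrow k$. So $R=\sum_nJ^n$ is nonnegative, and $R_{kl}>0$ whenever $\mathrm{SC}(k)=\mathrm{SC}(l)$. By (3) and (7), all entries of $W_j$ are nonpositive.

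Suppose that $u\in\mathrm{src}(k)$ and $w\in\mathrm{src}(k')$ lie in different islands, and that $k,k'$ lie in one strongly connected component $C$. Then $k\ne k'$, so there are $l,l'\in C\cap Z$ with $l\Rightarrow k$ and $l'\Rightarrow k'$. The trace in (3) contains the term
$$R_{lk'}\,(\partial_wJ)_{k'l'}\,R_{l'k}\,(\partial_uJ)_{kl},$$
which is positive by (7). Thus each link between islands in $L_{j-1}$ and $L_j$ gives a negative entry of $W_j$.

**The limit.** Since $y^*$ is the unique minimizer, $Q$ is positive definite and $S\ge\frac12|y|^2$, there is $a>0$ with $S(y)-S(y^*)\ge a|y-y^*|^2$ for all $y$. Recall that $\psi$ is bounded and continuous. The density of $\xi=(y-y^*)/\tau$ under $\mu_z$ therefore converges pointwise to that of $N(0,\Gamma)$. For small $\tau$ it is at most a constant times $e^{-a|\xi|^2}$.

Apply (5) to the Lipschitz functions $g=\sum_{v\in A}x_v$ and $h=\sum_{v\in B}x_v$. The event that $y$ or $y'$ is at distance more than one from $y^*$ contributes $O(e^{-a/(2\tau^2)})$. Off this event, (4) bounds the integrand by a constant times $\tau^{2r+2}|\xi-\xi'|^{2r+2}$.

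Let $\Gamma_j$ be the block of $\Gamma$ on $L_j$, and let $d_j\sim N(0,2\Gamma_j)$ be independent. Dominated convergence gives
$$\begin{aligned}\frac{\operatorname{Cov}_{\mu_z}(g,h)}{\tau^{2r+2}}\ \longrightarrow\ &2^{-r-1}\,\mathbb E\Big[(\nabla g^\top d_0)\Big(\prod_{j=1}^rd_{j-1}^\top W_jd_j\Big)(d_r^\top\nabla h)\Big]\\ =\ &\nabla g^\top\,\Gamma_0W_1\Gamma_1\cdots W_r\Gamma_r\,\nabla h,\end{aligned}$$
with all derivatives taken at $y^*$. The gradients are nonnegative, and they are positive on $\mathrm{src}(A)$ and $\mathrm{src}(B)$ respectively. Every nonzero term of the matrix product therefore has sign $(-1)^r$. A shortest chain $I_0,\dots,I_r$ has $I_j\subseteq L_j$ and supplies a nonzero term. ∎

**Theorem 1.** *Let $\mathcal M$ be any relational model structure, and let $f$ satisfy A1 and A2. There is a meagre set $\mathcal N\subset\Theta$ of Lebesgue measure zero with the following property. For every $\theta\in\Theta\setminus\mathcal N$, every skeleton, and all sets $A,B,Z$ of nodes of its ground graph, these statements about model (1) are equivalent:*

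1. *$A$ and $B$ are σ-separated by $Z$;*
2. *$X_A$ and $X_B$ are independent given $X_Z$;*
3. *$\operatorname{Cov}(\Sigma_A,\Sigma_B\mid X_Z)=0$ almost surely.*

*The same holds for class-specific parameters. It also holds for the two parameters $(\beta,\tau)$ when $c$ is fixed with $f'(c)f''(c)\ne0$. For uniform weights and a common triple $\theta$, one set $\mathcal N$ serves all structures.*

*Proof.* Nodes of $Z$ can be removed from $A$ and $B$ without affecting any of the statements, so let $A,B\subseteq H$.

**Soundness.** The Markov property gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate.

**Completeness.** Fix a skeleton and a triple that is not σ-separated. By A2, $f''$ is nonzero on some interval, and $f'$ has at most one zero there. So there is $c$ with $f'(c)f''(c)\ne0$. Lemma 1 and Proposition 1 give $\theta_0$ and $z$ at which the conditional covariance is nonzero. We keep this $z$ and vary the parameter.

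The joint density of $X$ is
$$p_\theta(x)=\det\big(I-\operatorname{diag}(\beta f'(Px))P\big)\prod_v\frac1{\sqrt{2\pi}\,\tau}\exp\Big(-\frac{(x_v-c-\beta f((Px)_v))^2}{2\tau^2}\Big).$$
For a polynomial $q$, put $M_\theta[q]=\int q(x_H)\,p_\theta(z,x_H)\,dx_H$. We claim that this is real analytic on $\Theta$. At any $\theta\in\Theta$,
$$\|x-c\mathbf 1-\beta f(Px)\|_\infty\ge(1-|\beta|\lambda)\|x\|_\infty-O(1).$$
Moving $\theta$ to a nearby complex value $\theta'$ changes the exponent by $O(|\theta'-\theta|(1+|x|^2))$, and the determinant stays bounded. On a small complex neighborhood the integrand is thus holomorphic in the parameter and has a common integrable bound. This proves the claim.

The function
$$K(\theta)=M_\theta[1]\,M_\theta[\Sigma_A\Sigma_B]-M_\theta[\Sigma_A]\,M_\theta[\Sigma_B]$$
is therefore real analytic on the connected open set $\Theta$. It is a positive multiple of the conditional covariance at $z$, so $K(\theta_0)\ne0$. Its zero set is closed and has measure zero. The same integrable bound shows that the conditional covariance is continuous in $z$. Since $X_Z$ has a positive density, statement 3 fails whenever $K(\theta)\neq0$.

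There are countably many skeletons up to isomorphism, each with finitely many triples. Let $\mathcal N$ be the union of the corresponding zero sets. For uniform weights we may take the union over all graphs. The class-specific parameter space and the slice with $c$ fixed are also connected, and each contains a parameter given by Proposition 1. The same argument applies to them. ∎

**Corollary 1.** *Under the assumptions of Theorem 1, let $\theta\notin\mathcal N$ and let $\mathcal C$ be any class of skeletons. The variables in $\mathbf X|_b$ and $\mathbf Y|_b$ are independent given those in $\mathbf Z|_b$, for all skeletons in $\mathcal C$ and all $b$, if and only if the corresponding σ-separations all hold.*

When $\mathcal C$ contains all skeletons, one parameterization satisfies exactly the relational σ-separations. Thus a sound criterion that sees only the structure, the query and $\mathcal C$ cannot certify any further independence. This remains true if $\mathcal C$ is a single skeleton, or the class of skeletons of minimum degree at least two used by Ahsan et al.

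### 4.5 Necessity of Curvature

**Proposition 2.** *Take uniform weights and any $\theta\in\Theta$.*

*(a) If $f$ is affine, model (1) is not σ-faithful on some skeleton of $\mathcal M_{\rm media}$.*

*(b) If $f$ is affine, then on some skeleton of $\mathcal M_{\rm net}$ model (1) has a conditional independence that is not even a $d$-separation.*

*(c) For any $f$ satisfying A1, replace $f(m_v(X))$ in (1) by $\sum_uP_{vu}f(X_u)$. The resulting model is not σ-faithful on some skeleton of $\mathcal M_{\rm net}$.*

*Proof.* (a) This is the linear phenomenon of Spirtes (1995). Take users $u_0,u_1,u_2$ and posts $p_0,p_1,p_2$ from one outlet, with all reactions except that of $u_0$ to $p_0$. Let $Z=\{u_1,u_2,p_1,p_2\}$. This is the query from the introduction. The six equations form a closed system with constant Jacobian, and none contains both $u_0$ and $p_0$. Their density factorizes, so these two variables are independent given $X_Z$. The path $u_0\to p_1\to u_1\to p_0$ lies in one strongly connected component and is σ-open.

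(b) Let $i$ and $j$ have the same sixteen parents, all parentless. Let $k$ have as parents $i$, $j$ and two further parentless nodes. Then $i$ and $j$ are not $d$-separated by $k$. Put $\gamma=\beta f'$. In units of $\tau^2$,
$$\operatorname{Cov}(X_i,X_j)=\frac{\gamma^2}{16},\qquad \operatorname{Cov}(X_i,X_k)=\operatorname{Cov}(X_j,X_k)=\frac\gamma4\Big(1+\frac{\gamma^2}8\Big),$$
$$\operatorname{Var}X_k=1+\frac{\gamma^2}{16}\Big(4+\frac{\gamma^2}4\Big)=\Big(1+\frac{\gamma^2}8\Big)^2 .$$
The partial covariance of $X_i$ and $X_j$ given $X_k$ is zero for every $\gamma$. The variables are jointly Gaussian, so conditional independence follows.

(c) Take the graph $u\to k\rightleftarrows k'\leftarrow w$ and $Z=\{k,k'\}$. The Jacobian determinant is $1-\beta^2f'(x_k)f'(x_{k'})/4$, which depends only on $x_Z$. No equation contains both $u$ and $w$, so they are independent given $X_Z$. The path $u\to k\to k'\leftarrow w$ is σ-open. ∎

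Hence, among functions satisfying A1, the conclusion of Theorem 1 holds for all structures and weights exactly when $f$ is not affine.

### 4.6 A Lower Bound for Detecting Dependence

By Lemma 1, a triple that is $d$-separated but not σ-separated has $1\le r<\infty$. The feedback order limits the strength of its dependence. We measure information in nats.

**Theorem 2.** *Assume A1 and that $f''$ is bounded. Fix a ground graph, its weights, $c$, and $\beta$ with $|\beta|\lambda<1$. If $A,B\subseteq H$ have feedback order $1\le r<\infty$, there is a constant $C$ such that*
$$I(X_A;X_B\mid X_Z)\le C\tau^{4r}\qquad\text{for all }\tau>0.$$
*For every $r\ge1$, some skeleton of $\mathcal M_{\rm net}$ with uniform weights has a triple of order $r$ for which*
$$\liminf_{\tau\to0}\tau^{-4r}I(X_A;X_B\mid X_Z)>0,$$
*provided that $f''(c)\ne0$ and $\beta\ne0$ is small enough.*

*Proof.* The constants below do not depend on $z$ or $\tau$. By (2) and (3), the matrices $W_j$ are uniformly bounded. So (4) gives $|\Delta_j|\le C_1|y-y'|^2$.

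Let $\nu$ be the law of $(y_0,y_r)$ under $\mu_z$, and let $\pi$ be the product of its two marginals. By Lemma 2, $\mu_z$ has a density bounded above and away from zero with respect to a product measure on the layers. Thus $d\nu/d\pi\le C_2$. Put $q=d\nu/d\pi-1$, $\chi^2=\int q^2\,d\pi$, and
$$\Phi=q(y_0,y_r)+q(y_0',y_r')-q(y_0,y_r')-q(y_0',y_r).$$
Then $\mathbb E\Phi=2\chi^2$ and $\mathbb E\Phi^2\le C_3\chi^2$. Also $\Phi$ is odd under every $T_j$. Lemma 3 and the Cauchy–Schwarz inequality give
$$\chi^2\le C_4\,\mathbb E|y-y'|^{4r}.$$

Given $z$, the mutual information of $X_A$ and $X_B$ is at most that of $y_0$ and $y_r$, which is at most $\chi^2$. After averaging over $z$, each of $y$ and $y'$ has law $N(0,\tau^2I)$. This proves the upper bound. The example that attains it is in the Appendix. ∎

The conditional mutual information is the Kullback–Leibler divergence of the law of $(X_A,X_B,X_Z)$ from the conditionally independent law with the same $(X_A,X_Z)$ and $(X_B,X_Z)$ marginals. By Pinsker's inequality, a test that distinguishes these two laws with both error probabilities at most $1/4$ needs at least $\tau^{-4r}/(2C)$ independent samples of the ground model.

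## 5 Conclusion

Parameter sharing can create independences that no path criterion predicts. In contractive peer-effect models with Gaussian noise, any non-affine $C^2$ response with bounded derivative generically removes all of them. The σ-faithfulness assumption of Ahsan et al. can therefore be met for every structure, on all skeletons at once, and relational σ-separation cannot be strengthened from structure alone. The dependences that it adds to $d$-separation can nevertheless vanish to arbitrarily high order in the noise level.

Our results are generic in the parameters and do not certify a prescribed value. They also condition on all the variables in $\mathbf Z|_b$, rather than on an aggregate of them. Non-Gaussian noise and piecewise linear responses remain open.

## Appendix: Sharpness in Theorem 2

Take parentless nodes $u_0,\dots,u_r$. For $j=1,\dots,r$, add two nodes and the edges
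$$u_{j-1}\to k_j\rightleftarrows k'_j\leftarrow u_j .$$
Let $Z$ consist of all $k_j$ and $k'_j$, and let $A=\{u_0\}$ and $B=\{u_r\}$. The islands are the singletons $\{u_j\}$, and only consecutive ones are linked. So the feedback order is $r$. Here
$$\psi_j=\log\big(1-\tfrac14\beta^2f'(m_{k_j})f'(m_{k'_j})\big),\qquad W_j=-\tfrac1{16}\beta^2f''(m_{k_j})f''(m_{k'_j})\,e^{-2\psi_j}.$$
Let $z^\circ$ be the value of $X_Z$ when all noise is zero. For small $\beta\ne0$, the averages $m_k$ at $(z^\circ,0)$ are close to $c$. The values $W_j^\circ$ of $W_j$ at this point are therefore nonzero.

Fix $\zeta\in\mathbb R^Z$ and condition on $z=z^\circ+\tau\zeta$. The vector $\xi=y/\tau$ has density proportional to
$$\exp\Big(-\tfrac12|\xi|^2-\frac{|z-F(z,\tau\xi)|^2}{2\tau^2}+\psi\Big).$$
This expression is at most a constant times $e^{-|\xi|^2/2}$. Since $F(z^\circ,0)=z^\circ$, it converges pointwise as $\tau\to0$ to a multiple of a nondegenerate Gaussian density. The coordinates of the limit are independent, because each $F_k$ depends on only one of them. Integrating over $\xi$ also shows that the density of $(X_Z-z^\circ)/\tau$ at $\zeta$ has a positive limit.

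Let $\xi,\xi'$ be independent draws from the limiting Gaussian. Put $d_j=\xi_j-\xi'_j$ and $t_j=\tanh\xi_j-\tanh\xi'_j$. By (4), (5) and dominated convergence,
$$\frac{\operatorname{Cov}_{\mu_z}\big(\tanh(y_0/\tau),\tanh(y_r/\tau)\big)}{\tau^{2r}}\ \longrightarrow\ 2^{-r-1}\,\mathbb E[t_0d_0]\,\mathbb E[t_rd_r]\prod_{j=1}^{r}W_j^\circ\prod_{j=1}^{r-1}\mathbb E[d_j^2].$$
The limit is nonzero, since $\tanh$ is strictly increasing.

The variables $X_{u_0}$ and $X_{u_r}$ differ from $y_0$ and $y_r$ by constants. By Pinsker's inequality, their mutual information given $X_Z=z$ is at least half the square of the covariance above. Fatou's lemma, applied to the integral over $\zeta$, gives
$$\liminf_{\tau\to0}\tau^{-4r}I(X_{u_0};X_{u_r}\mid X_Z)>0.\qquad∎$$
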